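# Nonparametric Identification of Peer Effects from Two-Hop Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the local neighborhoods of one large network reveal about the behavior that generated its outcomes. Each outcome is an unknown contractive function of peers' outcomes, plus a light-tailed shock and an arbitrary bounded correlated effect. Under two shape restrictions, met by the standard anonymous models of peer influence, the distribution of two-hop neighborhoods identifies the entire response function up to intercepts. This holds on every bounded-degree graph and every limit of such graphs. It requires no instruments, covariate variation, differentiability or genericity. Absent correlated effects, the intercepts and the shock density are identified too. Consequently, a nonparametric adversarial estimator is consistent uniformly over networks, even with one bounded fixed effect per node.

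**JEL Classification Codes:** C14, C21, C31

**Keywords:** Networks, Reflection Problem, Nonparametric Identification, Adversarial Estimation

## 1 Introduction

The effect of a policy on a network depends on how people respond to their peers. They may follow the average peer, the best one or the median one, and their response may saturate. Learning this response is hard because outcomes are determined simultaneously and linked agents share unobservables (Manski 1993). The usual remedy combines a functional form with instruments built from the covariates of indirect peers.

Illichmann and Zacchia (2026) propose a different route. They fit a structural model so that a discriminator cannot tell observed ego neighborhoods from simulated ones. The method can in principle accommodate very flexible response functions. Its value rests on a question that their theory largely answers by assumption: *if a model reproduces the distribution of local neighborhoods, must its response function be the true one?* Their identification theorem is local and parametric. It assumes that local densities move with the parameter and that no two nodes have the same observable neighborhood. Their consistency theorem assumes that a limiting neighborhood law is injective in the parameter. They leave open whether identification is possible on vertex-transitive graphs with constant covariates, and they list correlated shocks as a further problem.

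This paper answers the question affirmatively for a nonparametric class of models. We study

$$Y_i=h_i(Y)+\eta_i+\varepsilon_i. \tag{1.1}$$

Here $h_i$ is an unknown contraction in the outcomes of $i$'s neighbors, the $\varepsilon_i$ are i.i.d., and $\eta$ is bounded with an unrestricted joint law. The shock density is unknown. Its tails are either of normal type with unknown scale, or of any given Weibull type lighter than exponential. We impose two restrictions on the response to large outcomes. First, it depends on the values that peers choose and not on which peer chooses which. Second, either it is nonnegative or all agents share a common multiplier.

Our first result, Theorem 1, is that the law of the radius-two ego neighborhood identifies $h_i(y)-h_i(0)$ globally. Apart from bounded degree there is no condition on the graph. Complete groups, lattices, expanders and irregular networks are all covered, and covariates may be constant. Our second result, Theorem 2, is that an adversarial estimator on these neighborhoods is consistent over infinite-dimensional parameter spaces, uniformly over all networks of bounded degree.

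The proof starts from the equilibrium density. Its Jacobian determinant depends on the whole network, but moving one outcome changes it by at most a bounded factor. Two observationally equivalent models therefore satisfy an approximate local identity, which becomes exact at large outcomes. With normal tails, that identity says only that the two residual vectors have proportional lengths. This is a nonlinear version of the rotation problem in simultaneous equations, and solving it is the main difficulty. We show that anonymity excludes every such rotation by a kernel argument for the adjacency operator, and every rescaling by constructing an equilibrium of an auxiliary game. A finite-difference argument then returns from large outcomes to all outcomes.

The argument uses the unbounded support of the shocks, as does identification at infinity in selection models (Chamberlain 1986). We claim no convergence rate, and logistic or heavier tails are not covered.

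The paper belongs to the literature on identifying social interactions. Bramoullé, Djebbari, and Fortin (2009) identify linear models with network instruments. Boucher et al. (2024) and Herstad, Houndetoungan, and Shin (2026) use instruments for CES and rank-dependent responses. Hoshino (2022) and Tchuente (2026) treat an unknown response to a scalar peer index by nonparametric instrumental variables, and Matzkin (2008) identifies nonparametric simultaneous equations with exogenous shifters. Closest in spirit are Graham (2008), Davezies, D'Haultfœuille, and Fougère (2009), and Rose (2017), who use covariance restrictions in linear models. Also close are Mooij et al. (2011), who establish generic identifiability for two-variable cyclic models with normal noise. To our knowledge, no earlier result identifies a nonparametric peer response on arbitrary bounded-degree networks without instruments.

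Several tools are borrowed. Mass transport on graph limits comes from Benjamini and Schramm (2001) and Aldous and Lyons (2007). Expansion in mixed differences is familiar from the Hammersley–Clifford theorem (Besag 1974), and our last step is in the tradition of finite-difference proofs of the Darmois–Skitovich theorem (Kagan, Linnik, and Rao 1973). The auxiliary game uses a potential in the sense of Monderer and Shapley (1996); Neuman and Tuschmann (2026) study potential games on graph limits. The ego-object criterion and the truncation of equilibria follow Illichmann and Zacchia (2026), who build on Kaji, Manresa, and Pouliot (2023).

Section 2 presents the model and the identification theorem. Section 3 treats consistency, Section 4 specializes to the linear-in-means model, and Section 5 concludes. Appendix A contains the proofs. Appendix B shows what happens when assumptions are removed.

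## 2 Model and Identification

Section 2.1 defines the observables and Section 2.2 lists the assumptions. Section 2.3 gives examples, and Section 2.4 develops the theorem.

### 2.1 Statistical model

Fix an integer $\Delta\ge1$ and a compact set $\mathcal X\subset\mathbb R^{d_x}$. A *network* is a finite or countable simple undirected graph with degrees $d_i\le\Delta$ and covariates $X_i\in\mathcal X$. We write $i\sim j$ for adjacency, $N(i)$ for the neighbors of $i$, and $B_r(i)$ for the ball of radius $r$. The norm $\|\cdot\|$ is the maximum norm.

A *population* is the law of a random connected network with a focal node $o$ that satisfies the mass transport principle

$$\mathbb E\sum_jT(o,j)=\mathbb E\sum_jT(j,o). \tag{2.1}$$

Here $T$ is any nonnegative measurable function of the network and two nodes that is invariant under relabeling. We use the following standard facts (Aldous and Lyons 2007).

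- The component of a uniformly chosen node of a finite network defines a population.
- Every sequence of such populations has a weakly convergent subsequence in the local topology, and the limit is a population.
- Equation (2.1) remains valid when nodes receive i.i.d. uniform labels.
- A property that holds almost surely at $o$ holds almost surely at every node.

Our results thus apply both to fixed graphs and to growing-graph limits. We will also apply (2.1) to bounded signed $T$ supported on pairs at distance at most one.

A *structure* is a pair $\theta=(h,f)$, where $f$ is the shock density and $h=(h^d)_{0\le d\le\Delta}$ with $h^d:\mathcal X^{d+1}\times\mathbb R^d\to\mathbb R$. Each $h^d$ is unchanged when the neighbors' pairs $(x_j,y_j)$ are permuted. Outcomes solve (1.1) with

$$h_i(y):=h^{d_i}\big(X_i,X_{N(i)},y_{N(i)}\big).$$

In particular, $h_i$ does not depend on $y_i$.

The *ego object* $S$ is the subgraph induced on $B_2(o)$, with its covariates and outcomes, up to isomorphisms that preserve $o$. The distance between two ego objects is the largest discrepancy in covariates and outcomes, minimized over such isomorphisms of the graphs and capped at one. It equals one if there is no isomorphism. The resulting space $\mathcal S$ is locally compact and separable. We write $P^{\theta,\eta}$ for the law of $S$.

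### 2.2 Identification assumptions

**Response block (H).**

**(H1) Contraction.** There are $\rho\in(0,1)$ and $L<\infty$ such that

$$|h^d(x,y)-h^d(x',y')|\le\rho\|y-y'\|+L(1+\|y\|)\|x-x'\|.$$

Kinks are allowed. We write $M:=\max_{d,x}|h^d(x,0)|$.

**(H2) Anonymity at large outcomes.** For each $d$, $x$ and permutation $\sigma$, $h^d(x,\sigma y)-h^d(x,y)=o(\|y\|)$ as $\|y\|\to\infty$.

An agent's own covariates and degree may affect her response freely. The matching of peers' covariates to peers' outcomes may matter only sublinearly.

**(H3) Direction of influence.** At least one of the following holds.

- **(a) Nonnegative influence.** For each $d$ and $x$, $h^d(x,y)\ge-o(\|y\|)$ as $\|y\|\to\infty$ in $[0,\infty)^d$.
- **(b) Common multiplier.** For all $d,d'\ge1$ and all $x,x'$, $h^d(x,t\mathbf 1)-h^{d'}(x',t\mathbf 1)=o(|t|)$ as $|t|\to\infty$.

Version (a) holds for every nondecreasing response and every response that is bounded below. Version (b) places no restriction on signs.

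**Shock block (S).**

**(S1) Idiosyncratic shocks.** Given the network and $\eta$, the $\varepsilon_i$ are i.i.d. with a positive, continuously differentiable, mean-zero density $f$. For some $p>1$ and $\kappa_\pm>0$,

$$-(\log f)'(z)=\psi'(z)+o(|z|^{p-1})\ \text{ as }|z|\to\infty,\qquad \psi(z):=\kappa_+z_+^p+\kappa_-z_-^p.$$

We call $\psi$ the *tail profile*. A profile $\kappa z^2$ is *normal*. Finite normal mixtures have normal profiles, as do convolutions of a normal law with a compactly supported law.

**(S2) Correlated effects.** There is $\bar\eta<\infty$ with $|\eta_i|\le\bar\eta$ for all $i$.

The joint law of $\eta$ and the network is otherwise arbitrary. This allows common shocks and sorting on bounded unobserved traits.

A *model* is a set of structures satisfying (H1), (H2), (S1) and one common version of (H3), whose tail profiles are either all equal or all normal. In the normal case the scale $\kappa$ is unknown.

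### 2.3 Economic examples

**Example 1 (Linear responses).** Let $\bar y_i$ be the mean outcome of $i$'s neighbors, set to zero for isolated nodes. The response $\beta\bar y_i+X_i'\gamma+\bar X_i'\delta$ with $|\beta|<1$ satisfies (H1), (H2) and (H3b). The heterogeneous response $\beta(X_i,d_i)\sum_{j\sim i}y_j$ satisfies (H1), (H2) and (H3a) if $\beta$ is Lipschitz and $0\le d\,\beta(x,d)\le\rho$.

**Example 2 (Rank-dependent responses).** Let $h_i=\sum_k\beta_{k,d_i}y_{(k)}+X_i'\gamma$, where $y_{(k)}$ are the ordered peer outcomes and $\sum_k|\beta_{k,d}|\le\rho$. Then (H1) and (H2) hold. Version (H3a) holds if the coefficients are nonnegative, and (H3b) holds if their sum does not depend on $d$.

**Example 3 (Message passing).** Let

$$h_i(y)=\Phi\Big(X_i,\ d_i^{-1}\sum_{j\sim i}\Gamma(X_i,X_j,y_j)\Big).$$

Here $\Phi$ and the vector-valued $\Gamma$ are unknown Lipschitz maps whose composition is a contraction in $y$. Changing covariates moves $h_i$ by a bounded amount, so (H2) and (H3b) hold. This covers an unknown function of the peer mean and a graph neural network layer with mean aggregation.

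### 2.4 Main identification result

The argument has three stages. Lemmas 1 to 3 turn equality of ego laws into an exact functional equation. Lemmas 4 to 6 solve that equation. Lemma 7 recovers the response itself.

Let $\|y\|_o:=\sup_i\rho^{\operatorname{dist}(o,i)/2}|y_i|$. For $r\ge2$, let $Y^{(r)}$ solve (1.1) on $B_r(o)$ and vanish elsewhere. Fix $q\ge1$ with $\Delta\rho^{q/2}<1$.

**Lemma 1 (Equilibrium).** *Assume (H1), (S1) and (S2).*

*(a) Almost surely, (1.1) has exactly one solution with $\|Y\|_o<\infty$.*

*(b) We have $\mathbb E\|Y\|_o\le C$ and $\mathbb E\max_{i\in B_2(o)}|Y_i-Y_i^{(r)}|\le C\rho^{r/2}$. The constant depends only on $\rho,\Delta,q$ and upper bounds for $M$, $\bar\eta$ and $\int|z|^qf$.*

*(c) Given the network, $Y_{B_2(o)}$ has full support.*

*Proof.* See Appendix A.

In Lemmas 2 to 7 we fix a population and two structures $\theta=(h,f)$ and $\tilde\theta=(\tilde h,\tilde f)$ in the same model. We assume that $P^{\theta,\eta}=P^{\tilde\theta,\tilde\eta}$ for some $\eta,\tilde\eta$ satisfying (S2). Statements about nodes hold almost surely, for all nodes at once. Define

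$$\phi_i(y):=\psi\big(y_i-h_i(y)\big)-\tilde\psi\big(y_i-\tilde h_i(y)\big).$$

**Lemma 2 (One-node comparison).** *There are a constant $C$ and a function $e(t)=o(t^{p-1})$ with the following property. If $\|y\|,\|y'\|\le t$ and $y,y'$ differ only at node $j$, then*

$$\Big|\sum_{i\in B_1(j)}\big(\phi_i(y)-\phi_i(y')\big)\Big|\le C+e(t)\,|y_j-y_j'|. \tag{2.2}$$

*Proof.* See Appendix A.

The left side involves only $B_2(j)$, which explains the radius. The right side absorbs the Jacobian, the correlated effects and the body of the shock density. Rescaling removes it.

Call a random configuration $\xi$ *invariant* if each $\xi_i$ is the same measurable function of the network rooted at $i$, with i.i.d. uniform node labels attached.

**Lemma 3 (Limit responses).** *Along some sequence $t_m\to\infty$, the functions $h^d(x,t_my)/t_m$ and $\tilde h^d(x,t_my)/t_m$ converge locally uniformly to limits $g^d$ and $\tilde g^d$. These are symmetric and $\rho$-Lipschitz in $y$ and vanish at $y=0$. Put*

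$$\varphi_i(y):=\psi\big(y_i-g_i(y)\big)-\tilde\psi\big(y_i-\tilde g_i(y)\big).$$

*Then for each node $j$,*

$$\sum_{i\in B_1(j)}\varphi_i(y)\ \text{ does not depend on }y_j. \tag{2.3}$$

*Moreover, $\mathbb E\,\varphi_o(\xi)=0$ for every bounded invariant configuration $\xi$.*

*Proof.* See Appendix A.

We first determine the scale. For normal profiles, write $\psi(z)=\kappa z^2$, $\tilde\psi=c\psi$ and $a_i:=g_i-c\tilde g_i$. We regard $a_i$ as a symmetric function of $d_i$ arguments.

**Lemma 4 (Additivity).** *Suppose the profiles are normal. If the network is not complete, then $a_i(y)=\sum_{j\sim i}a_i(y_j,0,\dots,0)$ for every $i$. If it is complete, any two of the functions $a_i$ differ by a multiple of the sum of their arguments.*

*Proof.* See Appendix A.

If $c>1$, this structure yields an auxiliary two-action game whose equilibria make every $\varphi_i$ negative. That contradicts Lemma 3 and gives the next result.

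**Lemma 5 (Scale).** *We have $\psi=\tilde\psi$.*

*Proof.* See Appendix A.

**Lemma 6 (No rotations).** *We have $g_i=\tilde g_i$ for every $i$.*

*Proof.* See Appendix A.

The proof of Lemma 6 builds two vectors whose coordinates both have the signs of $\tilde g_i-g_i$. By anonymity, one lies in the kernel of the adjacency operator and the other lies in its range. Since links are undirected, the vectors are orthogonal, so both vanish.

**Lemma 7 (From large outcomes to all outcomes).** *For every $i$, the function $\tilde h_i-h_i$ is constant.*

*Proof.* See Appendix A.

**Theorem 1 (Identification).** *Fix any population. Let $\theta$ and $\tilde\theta$ belong to the same model, and let $\eta$ and $\tilde\eta$ satisfy (S2). Suppose the radius-two ego laws agree: $P^{\theta,\eta}=P^{\tilde\theta,\tilde\eta}$.*

*(a) Almost surely, for every node $i$ and every $y$,*

$$h_i(y)-h_i(0)=\tilde h_i(y)-\tilde h_i(0).$$

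*(b) If $\eta=\tilde\eta=0$, then $f=\tilde f$ and almost surely $h_i=\tilde h_i$ for every $i$.*

*Proof.* See Appendix A.

Part (a) cannot be improved, because an intercept can be moved into $\eta_i$. Finite vertex-transitive graphs with constant covariates define populations, as do their limits. For the present class of models, the theorem therefore settles the identification question in Appendix B.1 of Illichmann and Zacchia (2026).

## 3 Consistency

Because Theorem 1 covers all graph limits, compactness turns it into a statement that is uniform over finite networks. This section derives that statement and applies it to estimation.

### 3.1 Roadmap

We observe one equilibrium on a network with $n$ nodes, generated by $\theta_0$ and a vector $\eta_0\in[-\bar\eta,\bar\eta]^n$. We condition on the network and on $\eta_0$. Let $\widehat P_n$ be the empirical distribution of the $n$ ego objects. Let $P_n^{\theta,\eta}$ be the model-implied ego law at a uniformly chosen node.

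Let $\mathcal B$ be the set of 1-Lipschitz functions $\zeta:\mathcal S\to[-1,1]$, and put $d_{\rm BL}(P,Q):=\sup_{\zeta\in\mathcal B}|P\zeta-Q\zeta|$. With discriminators $D_\zeta:=(1+e^{-\zeta})^{-1}$, define

$$V(P,Q):=\sup_{\zeta\in\mathcal B}\big\{\mathbb E_P\log D_\zeta+\mathbb E_Q\log(1-D_\zeta)\big\}.$$

The estimator is any measurable $(\hat\theta,\hat\eta)\in\Theta\times[-\bar\eta,\bar\eta]^n$ with

$$V\big(\widehat P_n,P_n^{\hat\theta,\hat\eta}\big)\le\inf_{\theta,\eta}V\big(\widehat P_n,P_n^{\theta,\eta}\big)+\delta_n, \tag{3.1}$$

where the infimum is over the same set and $\delta_n\to0$ is deterministic. The simulated side is an expectation over fresh shocks.

To measure error, fix $R<\infty$, write $u_i:=\tilde h_i-h_i$, and set

$$\mathcal L_n(\theta,\tilde\theta):=\frac1n\sum_i\sup_{\|y\|\le R}|u_i(y)-u_i(0)|.$$

When $\bar\eta=0$, we add $n^{-1}\sum_i|u_i(0)|+\|f-\tilde f\|_{L^1}$ to this loss.

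### 3.2 Assumptions

**(E1) Compactness.** The set $\Theta$ is a model that is compact under locally uniform convergence of $h$ and $L^1$ convergence of $f$.

**(E2) Uniform constants.** One $\rho$ serves for all of $\Theta$, and $\sup_\Theta\int|z|^qf(z)\,dz<\infty$.

The parameter space can be infinite-dimensional. For instance, take all responses with fixed bounds on $\rho,L,M$ whose remainders in (H2) and one version of (H3) are bounded by a fixed sublinear function. This set is compact by the Arzelà–Ascoli theorem. Pair it with all convolutions of $\mathcal N(0,\sigma^2)$ and a mean-zero law on $[-1,1]$, for $\sigma$ in a compact subset of $(0,\infty)$.

### 3.3 Intermediate results

**Lemma 8 (Criterion bounds).** *For all $P$ and $Q$,*

$$\tfrac3{16}\,d_{\rm BL}(P,Q)^2\le V(P,Q)+\log4\le\tfrac12\,d_{\rm BL}(P,Q).$$

*Proof.* See Appendix A.

**Lemma 9 (Law of large numbers).** *Under (E1) and (E2), $\mathbb E\,d_{\rm BL}(\widehat P_n,P_n^{\theta_0,\eta_0})\to0$, uniformly over $n$-node networks, $\theta_0$ and $\eta_0$.*

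*Proof.* See Appendix A.

**Proposition 1 (Uniform separation).** *Under (E1) and (E2), for each $\epsilon>0$ there is $\delta>0$ such that*

$$\mathcal L_n(\theta,\tilde\theta)\ge\epsilon\quad\Longrightarrow\quad d_{\rm BL}\big(P_n^{\theta,\eta},P_n^{\tilde\theta,\tilde\eta}\big)\ge\delta.$$

*The same $\delta$ serves for every $n$, every $n$-node network, all $\theta,\tilde\theta\in\Theta$ and all $\eta,\tilde\eta\in[-\bar\eta,\bar\eta]^n$.*

*Proof.* See Appendix A.

Enlarging the discriminator class can only raise the criterion. By Lemma 8, the Jensen–Shannon criterion is therefore uniformly separated as well.

### 3.4 Main result

**Theorem 2 (Uniform consistency).** *Under (E1) and (E2), every estimator satisfying (3.1) obeys*

$$\lim_{n\to\infty}\ \sup\ \mathbb P\big(\mathcal L_n(\hat\theta,\theta_0)\ge\epsilon\big)=0\qquad\text{for each }\epsilon>0.$$

*The supremum is over all $n$-node networks, all $\theta_0\in\Theta$ and all $\eta_0\in[-\bar\eta,\bar\eta]^n$.*

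*Proof.* See Appendix A.

The graph sequence need not converge, and neither the radius nor the discriminator class grows with $n$.

## 4 Application: Linear-in-Means

Consider $Y_i=\beta\bar Y_i+X_i'\gamma+\bar X_i'\delta+\eta_i+\varepsilon_i$ with normal shocks of unknown variance. Let the parameters range over a compact set with $|\beta|<1$ and positive variance. The loss $\mathcal L_n$ is at least $R|\beta-\tilde\beta|$ times the share of nodes that have a neighbor. If that share stays away from zero, Theorem 2 gives $\hat\beta\to\beta_0$ in probability despite the $n$ bounded fixed effects. This includes complete groups of equal size, where the instruments of Bramoullé, Djebbari, and Fortin (2009) are unavailable.

Theorem 1 also shows that linearity is identified. Suppose a response in Example 3, with any shock density of normal profile and any bounded correlated effects, reproduces the ego law of this model. Then it equals $\beta_0\bar y_i$ plus an intercept at every node.

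## 5 Conclusions

For the anonymous, contractive responses and light-tailed shocks studied here, two-hop neighborhoods determine how agents react to one another. Matching their distribution therefore recovers the response function on any bounded-degree network, without instruments and despite bounded confounding. It remains open whether one hop suffices, whether heavier tails can be allowed, and how fast the response can be estimated.

## A Mathematical proofs

Throughout, $F_i(y):=y_i-h_i(y)$ and $\tilde F_i(y):=y_i-\tilde h_i(y)$. When two structures are compared, we use the larger of their constants.

**Proof of Lemma 1.** By (S1), all moments of $f$ are finite. Hence

$$\mathbb E\|\varepsilon\|_o^q\le\int|z|^qf\cdot\sum_{r\ge0}\Delta^r\rho^{rq/2}<\infty.$$

The weights in $\|\cdot\|_o$ at adjacent nodes differ by a factor of at most $\rho^{-1/2}$. The map $y\mapsto h(y)+\eta+\varepsilon$ is therefore a $\sqrt\rho$-contraction in this norm, and it remains one if some coordinates are held fixed. This gives (a), together with

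$$\|Y\|_o,\ \|Y^{(r)}\|_o\le Z:=\frac{M+\bar\eta+\|\varepsilon\|_o}{1-\sqrt\rho}.$$

For $k\le r$, the maximum of $|Y-Y^{(r)}|$ on $B_k(o)$ is at most $\rho$ times its maximum on $B_{k+1}(o)$. Its maximum on $B_2(o)$ is thus at most $2Z\rho^{r-1}\rho^{-(r+1)/2}$, which proves (b).

For (c), let $B=B_2(o)$ and $z\in\mathbb R^B$. Condition also on $\eta$ and the shocks outside $B$. Let $y^*$ equal $z$ on $B$ and solve (1.1) outside $B$. If $|\varepsilon_i-F_i(y^*)+\eta_i|<\delta$ for all $i\in B$, then $\|Y-y^*\|_o\le\delta/(1-\sqrt\rho)$. This event has positive probability because $f>0$. ∎

**Proof of Lemma 2.** Condition on the network and $\eta$, and fix $r\ge2$. With outside coordinates set to zero, $F$ is a bi-Lipschitz bijection of $\mathbb R^{B_r(o)}$. By the change of variables formula for Lipschitz maps, $Y^{(r)}$ has density

$$\pi(y)=\big|\det(I-A(y))\big|\prod_{i\in B_r(o)}f\big(F_i(y)-\eta_i\big).$$

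The Jacobian $A(y)$ of $h$ exists almost everywhere. It has zero diagonal and absolute row sums at most $\rho$.

*Step 1: the determinant.* Let $A_{-j}$ be such a matrix with row and column $j$ deleted. Then

$$\det(I-A)=\det(I-A_{-j})\,(1-A_{j,-j}v),\qquad v=A_{-j}v+A_{-j,j}.$$

Since $\|v\|\le\rho\max(1,\|v\|)$, we have $\|v\|\le\rho$. The last factor thus lies in $[1-\rho^2,1+\rho^2]$. Delete the indices in $B_1(o)$ one at a time. The remaining matrix does not depend on $y_o$. Changing $y_o$ therefore changes the log determinant by at most

$$C_0:=(\Delta+1)\log\frac{1+\rho^2}{1-\rho^2}.$$

*Step 2: the product.* Only factors with $i\in B_1(o)$ involve $y_o$. Define

$$e_0(t):=(\Delta+1)\sup\big\{|(\log f)'(z-b)+\psi'(z)|:\ |z|\le M+2t,\ |b|\le\bar\eta\big\}.$$

This function is continuous and nondecreasing. It is $o(t^{p-1})$ by (S1), because $\psi'$ is continuous and positively homogeneous of degree $p-1>0$.

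Let $y^{+a}$ be $y$ with $a$ added to $y_o$, and define $S^{+a}$ likewise. Each residual moves by at most $|a|$. For each $a$ and almost every $y$, the mean value theorem gives

$$\big|\log\pi(y^{+a})-\log\pi(y)-L_a\big|\le R_a,$$

where

$$L_a:=\sum_{i\in B_1(o)}\big[\psi(F_i(y))-\psi(F_i(y^{+a}))\big],\qquad R_a:=C_0+|a|\,e_0\big(\max\{\|y_{B_2(o)}\|,|y_o+a|\}\big).$$

Both $L_a$ and $R_a$ are continuous functions on $\mathcal S$, and neither depends on $r$ or on the realization of $\eta$.

*Step 3: passing to the ego law.* Let $\zeta\ge0$ be continuous with compact support on $\mathcal S$. Integrate the density bound against $\zeta$, average over the network and $\eta$, and let $r\to\infty$ using Lemma 1(b). This gives

$$\mathbb E\big[\zeta(S)e^{L_a-R_a}\big]\le\mathbb E\,\zeta(S^{-a})\le\mathbb E\big[\zeta(S)e^{L_a+R_a}\big].$$

The second structure gives the same inequalities with $\tilde L_a$ and $\tilde R_a$, under the same law of $S$. Since $\zeta$ is arbitrary and the exponents are continuous, $|L_a-\tilde L_a|\le R_a+\tilde R_a$ on the support of that law, for every $a$.

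By Lemma 1(c), for almost every network this support contains its ego object with every outcome vector. This proves (2.2) for $j=o$, with $C=2C_0$ and $e=e_0+\tilde e_0$. It therefore holds at every node. ∎

**Proof of Lemma 3.** By (H1), the functions $h^d(x,ty)/t$ with $t\ge1$ are uniformly bounded and uniformly Lipschitz on compact sets. The same holds for $\tilde h$, so the Arzelà–Ascoli theorem gives $t_m$ and the limits. Symmetry follows from (H2). Under (H3a), the limits are nonnegative on the nonnegative orthant. Under (H3b), $g^d(x,t\mathbf 1)$ and $\tilde g^d(x,t\mathbf 1)$ do not depend on $x$ or on $d\ge1$.

Apply (2.2) to $t_my$ and $t_my'$, divide by $t_m^p$, and let $m\to\infty$. This gives (2.3).

For the last claim, draw fresh i.i.d. uniform labels $\tau_j$. Let $\xi^j$ equal $\xi$ on $\{k:\tau_k\le\tau_j\}$ and zero elsewhere. Define $\xi^{j-}$ in the same way with strict inequality. Put $T(j,i):=\varphi_i(\xi^j)-\varphi_i(\xi^{j-})$, which vanishes unless $i\in B_1(j)$. By (2.3), $\sum_iT(o,i)=0$. By telescoping, $\sum_jT(j,o)=\varphi_o(\xi)-\varphi_o(0)=\varphi_o(\xi)$. Now apply (2.1). ∎

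**Proof of Lemma 4.** With $b_i:=g_i^2-c\tilde g_i^2$, we have

$$\varphi_i/\kappa=(1-c)y_i^2-2y_ia_i+b_i.$$

By (2.3), $\sum_i\varphi_i(y)=0$ for every finitely supported $y$. For $1\le J\le d_i$, define the symmetric Lipschitz function

$$a_i^J(s_1,\dots,s_J):=\sum_{I\subseteq\{1,\dots,J\}}(-1)^{J-|I|}a_i(s_I,0,\dots,0).$$

Möbius inversion gives $a_i(y)=\sum_{\emptyset\ne K\subseteq N(i)}a_i^{|K|}(y_K)$. Define $b_i^J$ likewise.

Let $K$ be any set of $J+1\ge2$ nodes. For $k\in K$, let $A_k:=a_k^J$ if $k$ is adjacent to all other members of $K$, and $A_k:=0$ otherwise. The mixed difference of $\sum_i\varphi_i=0$ over $K$, taken from the zero configuration, reads

$$2\sum_{k\in K}y_kA_k(y_{K\setminus k})=\sum_{l:\,K\subseteq N(l)}b_l^{J+1}(y_K).$$

The right side is symmetric in $y_K$. Exchange the values $s,s'$ at two nodes $k,l\in K$, and let $r$ collect the other values. Only the terms $k$ and $l$ on the left can change. With $D:=A_k-A_l$, we obtain

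$$s\,D(s',r)=s'D(s,r).$$

So $D$ is linear in its first argument. By symmetry it is a multiple of the product of its arguments. It is also Lipschitz, so $D=0$ when $J\ge2$. On a complete network, this proves the second claim.

Suppose now that $a_i^J\not\equiv0$ for some $i$ and $2\le J\le d_i$. Given two neighbors $k,l$ of $i$, choose $K\subseteq B_1(i)$ of size $J+1$ containing $i,k,l$. Then $A_k=A_i\not\equiv0$, which forces $k\sim l$ and $a_k^J\not\equiv0$. By connectedness, the neighbors of every node are pairwise adjacent, so the network is complete. On any other network only the terms with $J=1$ remain. ∎

**Proof of Lemma 5.** Only normal profiles need attention. Suppose $c\ne1$. After exchanging the structures if necessary, $c>1$. Put $\alpha_i:=a_i/(1-c)$. Expanding squares shows that

$$\varphi_i=\kappa(c-1)\Big[\frac{(g_i-\alpha_i)^2}{c}-(y_i-\alpha_i)^2\Big].$$

*Step 1: the game.* Let $\ell=0$ if the model uses (H3a), and $\ell=-1$ if it uses (H3b). Consider configurations with values in $\{\ell,1\}$. On these, $g_i\in[\ell,1]$.

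Call $i$ *content* if $y_i$ is an endpoint of $[\ell,1]$ farthest from $\alpha_i(y)$. A content node has $|g_i-\alpha_i|\le|y_i-\alpha_i|$ and $|y_i-\alpha_i|\ge1/2$. Hence

$$\varphi_i(y)\le-\frac{\kappa(c-1)^2}{4c}<0. \tag{A.1}$$

Let $\alpha_i[k]$ be the value of $\alpha_i$ when $k$ neighbors play $1$, and let $\mu=(1+\ell)/2$. Playing $1$ makes $i$ content if $\alpha_i[k]\le\mu$. Playing $\ell$ does so if $\alpha_i[k]\ge\mu$.

*Step 2: complete networks.* Under (H3a), Lemma 4 makes $\alpha_i[k]-\alpha_j[k]$ proportional to $k$. Under (H3b), the functions $a_i$ agree at $\mathbf 1$, so by Lemma 4 they coincide. In either case we can number the nodes so that $\alpha_i[k]$ is nondecreasing in $i$ for every $k$.

Let $k$ be the largest index with $\alpha_k[k-1]\le\mu$, or zero if there is none. Let exactly the first $k$ nodes play $1$. For $i\le k$ we have $\alpha_i[k-1]\le\mu$. For $i>k$ we have $\alpha_i[k]\ge\alpha_{k+1}[k]>\mu$. All nodes are content, which contradicts $\sum_i\varphi_i=0$. So the network is almost surely not complete. In particular, it has no isolated node.

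*Step 3: threshold rules.* By Lemma 4, $\alpha_i[k]$ is now affine in $k$. Also $\alpha_i[0]\le\mu$. Under (H3a) this holds because $\alpha_i[0]=0$. Under (H3b), $\alpha_i[0]$ is one deterministic number. If it exceeded $\mu$, the configuration $\xi\equiv-1$ would make all nodes content, contradicting Lemma 3.

Put $\vartheta_i:=\frac12+\max\{k\le d_i:\alpha_i[k]\le\mu\}$, and let $k_i$ count the neighbors of $i$ who play $1$. Then $i$ is content whenever it follows the rule "play $1$ exactly when $k_i<\vartheta_i$".

*Step 4: an approximate equilibrium.* For an invariant $\{\ell,1\}$-valued configuration $\xi$, let $\chi_i=\mathbb 1\{\xi_i=1\}$ and

$$\Pi(\xi):=\mathbb E\big[\chi_o(\vartheta_o-k_o/2)\big].$$

This functional is bounded. Choose $\xi$ within $\delta$ of its supremum. Draw fresh labels, and switch each node $i$ that violates its rule and has the smallest fresh label in $B_1(i)$. The new configuration $\xi'$ is invariant, since two labels can be encoded in one.

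No two adjacent nodes switch, so (2.1) gives

$$\Pi(\xi')-\Pi(\xi)=\mathbb E\big[(\chi_o'-\chi_o)(\vartheta_o-k_o)\big]\ge\frac{\mathbb P(o\text{ violates its rule})}{2(\Delta+1)}.$$

Under $\xi$, node $o$ is therefore content with probability at least $1-2(\Delta+1)\delta$. Since $\varphi_o$ is uniformly bounded on these configurations, (A.1) gives $\mathbb E\varphi_o(\xi)<0$ for small $\delta$. This contradicts Lemma 3. ∎

**Proof of Lemma 6.** Now $\psi=\tilde\psi$. Put $v_i:=\tilde g_i-g_i$. Write $\varphi_i(s;z)$ for the value at own outcome $s$ and peer outcomes $z$. Two facts will be used.

- By strict convexity of $\psi$, $\varphi_i(t+1;z)-\varphi_i(t;z)$ has the sign of $v_i(z)$.
- If $g_i(z),\tilde g_i(z)\le t$, then $\varphi_i(t;z)$ has the sign of $v_i(z)$. If both are at least $t$, it has the opposite sign.

In each case the expression is zero exactly when $v_i(z)=0$.

*Claim.* Let $I$ be an interval containing $t$, and suppose $v_i(t\mathbf 1)=0$ for all $i$. Suppose also that all $g_i,\tilde g_i$ are at most $t$ on $I^{d_i}$, or that all are at least $t$ there. Then $v_i=0$ on $I^{d_i}$ for all $i$.

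We use induction on the number of arguments different from $t$. Let $J\ge1$, and assume every $v_i$ vanishes at points of $I^{d_i}$ with fewer than $J$ such arguments. At those points $\varphi_i(s;\cdot)=0$ for every real $s$. Fix $s_1,\dots,s_J\in I$, and let $\mathbf s$ denote $(s_1,\dots,s_J,t,\dots,t)$, of the length required.

Draw outcomes independently, taking $s_k$ with probability $\nu_k$ and $t$ with the remaining probability. Let $E_\nu$ denote expectation over these draws only. For real $s$ and a node $i$ with a neighbor, define

$$W_i(s,\nu):=E_\nu\big[\varphi_i(y_0;s,y_2,\dots,y_{d_i})-\varphi_i(y_0;t,y_2,\dots,y_{d_i})\big].$$

Set $W_i=0$ for isolated nodes. By symmetry, $W_i$ is the mean change in $\varphi_i$ when any one neighbor of $i$ moves from $t$ to $s$. Averaging (2.3) gives

$$E_\nu\big[\varphi_o(s;y_{N(o)})-\varphi_o(t;y_{N(o)})\big]+\sum_{i\sim o}W_i(s,\nu)=0. \tag{A.2}$$

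This is a polynomial identity in $\nu$. Write $(d)_J=d(d-1)\cdots(d-J+1)$.

First take $s=s_J$ and extract the coefficient of $\nu_1\cdots\nu_{J-1}$. By the induction hypothesis, the first term of (A.2) contains only monomials of degree at least $J$. So does the second term in $W_i$. In the first term of $W_i$, the only contributing draws have $y_0=t$ and place $s_1,\dots,s_{J-1}$ once each among $y_2,\dots,y_{d_i}$. Hence

$$\sum_{i\sim o}Z_i=0,\qquad Z_i:=(d_i-1)_{J-1}\,\varphi_i(t;\mathbf s), \tag{A.3}$$

with $Z_i:=0$ if $d_i<J$.

Next take $s=t+1$ and extract the coefficient of $\nu_1\cdots\nu_J$. Let $w_i$ be that coefficient in $W_i(t+1,\nu)$. Then

$$U_o+\sum_{i\sim o}w_i=0,\qquad U_o:=(d_o)_J\big[\varphi_o(t+1;\mathbf s)-\varphi_o(t;\mathbf s)\big], \tag{A.4}$$

with $U_o:=0$ if $d_o<J$. All these quantities are uniformly bounded. By (A.4), (2.1) and (A.3), in that order,

$$\mathbb E[Z_oU_o]=-\mathbb E\sum_{i\sim o}Z_ow_i=-\mathbb E\sum_{i\sim o}w_oZ_i=0.$$

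By the two sign facts, $Z_oU_o$ has a fixed sign and is nonzero whenever $d_o\ge J$ and $v_o(\mathbf s)\ne0$. So $v_o(\mathbf s)=0$ almost surely on $\{d_o\ge J\}$. Apply this to a countable dense set of $(s_1,\dots,s_J)$, use continuity, and pass from $o$ to all nodes. This completes the induction and proves the claim.

We next show that $v_i(t\mathbf 1)=0$ for all $t>0$. Under (H3a), apply the claim with base point $0$ and $I=[0,\infty)$. Under (H3b), $\varphi_o(t\mathbf 1)$ is zero if $o$ is isolated and is one deterministic number otherwise. By Lemma 3 that number is zero, unless $o$ is almost surely isolated, in which case there is nothing to prove. Since $g_i(t\mathbf 1),\tilde g_i(t\mathbf 1)\le\rho t$, the second sign fact gives $v_i(t\mathbf 1)=0$.

Finally, apply the claim with $I=[-t,t]$ for $t=1,2,\dots$. Its hypothesis holds because $g_i,\tilde g_i\le\rho t$ on $I^{d_i}$. ∎

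**Proof of Lemma 7.** Put $u_i:=\tilde h_i-h_i=F_i-\tilde F_i$. By Lemma 6, $u_i(y)=o(t_m)$ uniformly over $\|y\|=O(t_m)$.

For a finite nonempty node set $K$ and $z,z'\in\mathbb R^K$, define the mixed difference

$$\nabla\Psi(y):=\sum_{I\subseteq K}(-1)^{|K\setminus I|}\Psi\big(z'_I,z_{K\setminus I},y_{K^c}\big).$$

Suppose some $u_i$ is not constant. Then $\nabla u_i\not\equiv0$ for some $i,K,z,z'$. Any such $K$ lies in $N(i)$, so we may choose these data with $|K|$ as large as possible.

By maximality, each $\nabla u_k$ is unaffected by any single coordinate outside $K$. It depends on finitely many coordinates, so it is a constant $w_k$. We have $w_i\ne0$. For $k\in K$ we have $w_k=0$, because $u_k$ does not depend on $y_k$.

Let $\bar K:=\bigcup_{j\in K}B_1(j)$, so that $i\in\bar K\setminus K$. Let $y^m$ equal $z$ on $K$, vanish outside $\bar K$, and solve

$$F_k(y^m)=t_m\,\mathbb 1\{k=i\},\qquad k\in\bar K\setminus K.$$

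By contraction this system has a solution, and $\|y^m\|=O(t_m)$. We evaluate $\nabla\sum_{k\in\bar K}\phi_k(y^m)$ in two ways.

First, pair the terms of the mixed difference that differ at one fixed node of $K$. The increment there is bounded, so Lemma 2 and $p>1$ give

$$\nabla\sum_{k\in\bar K}\phi_k(y^m)=o(t_m^{p-1}). \tag{A.5}$$

Second, let $y$ be any of the points in the mixed difference. Then $\|y-y^m\|=O(1)$. Along the segment between them, both $F_k$ and $\tilde F_k$ equal $F_k(y^m)+o(t_m)$. By homogeneity and continuity, $\psi'$ at these values equals $\psi'(F_k(y^m))+o(t_m^{p-1})$. The mean value theorem gives

$$\phi_k(y)-\phi_k(y^m)=\psi'\big(F_k(y^m)\big)\big[u_k(y)-u_k(y^m)\big]+o(t_m^{p-1}).$$

Take the mixed difference and sum over $k$. Since $w_k=0$ on $K$ and $\psi'(0)=0$, only $k=i$ contributes to the leading term:

$$\nabla\sum_{k\in\bar K}\phi_k(y^m)=p\,\kappa_+\,w_i\,t_m^{p-1}+o(t_m^{p-1}).$$

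This contradicts (A.5). ∎

**Proof of Theorem 1.** Part (a) is Lemma 7. For (b), the residuals $F_o(Y)$ and $\tilde F_o(Y)$ are functions of $S$. Given the graph and covariates in $S$, the common ego law assigns them densities $f$ and $\tilde f$. By (a), their difference is a function of that graph and those covariates. Both densities have mean zero, so the difference vanishes. Hence $h_o=\tilde h_o$ almost surely and $f=\tilde f$. The first equality extends to all nodes. ∎

**Proof of Lemma 8.** The identities

$$\log D_\zeta=-\log2+\tfrac\zeta2-\log\cosh\tfrac\zeta2,\qquad \log(1-D_\zeta)=-\log2-\tfrac\zeta2-\log\cosh\tfrac\zeta2$$

give

$$V(P,Q)+\log4=\sup_{\zeta\in\mathcal B}\Big\{\tfrac12(P-Q)\zeta-(P+Q)\log\cosh\tfrac\zeta2\Big\}.$$

The upper bound follows from $\log\cosh\ge0$. Write $d=d_{\rm BL}(P,Q)\le2$. Replacing $\zeta$ by $\lambda\zeta$ with $\lambda\in[0,1]$ and using $\log\cosh x\le x^2/2$ gives the lower bound $\lambda d/2-\lambda^2/4$. Take $\lambda=d/2$. ∎

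**Proof of Lemma 9.** Under (E1) and (E2), the constant in Lemma 1(b) is uniform. Fix $\zeta\in\mathcal B$, and replace each node's ego outcomes by those of the equilibrium truncated to its own ball of radius $r$. The mean error is at most $C\rho^{r/2}$. Truncated terms at nodes more than $2r$ apart are independent. Therefore

$$\mathbb E\big|(\widehat P_n-P_n^{\theta_0,\eta_0})\zeta\big|\le2C\rho^{r/2}+(\Delta+1)^rn^{-1/2}.$$

Given $\epsilon>0$, Lemma 1(b) provides one compact subset of $\mathcal S$ with mass at least $1-\epsilon$ under all these ego laws. On that set, $\mathcal B$ has a finite $\epsilon$-net in the supremum norm, of size $N$ say. Hence

$$\mathbb E\,d_{\rm BL}(\widehat P_n,P_n^{\theta_0,\eta_0})\le6\epsilon+N\big(2C\rho^{r/2}+(\Delta+1)^rn^{-1/2}\big).$$

Let $n\to\infty$, then $r\to\infty$, then $\epsilon\to0$. ∎

**Proof of Proposition 1.** Suppose the statement fails. Then there are finite networks and $(\theta_m,\eta_m,\tilde\theta_m,\tilde\eta_m)$ with loss at least $\epsilon$ and ego-law distance tending to zero. Treat $(X_i,\eta_{m,i},\tilde\eta_{m,i})$ as node marks in a compact space. Along a subsequence, the uniformly rooted marked networks converge weakly, and $\theta_m\to\theta$ and $\tilde\theta_m\to\tilde\theta$ in $\Theta$. The limit is a population with correlated effects $\eta,\tilde\eta$ satisfying (S2).

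We show that the ego laws converge. By Skorokhod's representation, we may assume that every fixed ball is eventually isomorphic to its limit, with converging marks. Since $f_m\to f$ in $L^1$, the shocks on that ball can be coupled to agree with probability tending to one. Fixed points of pointwise convergent $\rho$-contractions converge, so the truncated equilibria converge in probability. Lemma 1(b) removes the truncation uniformly in $m$.

The two sequences of ego laws thus converge weakly to $P^{\theta,\eta}$ and $P^{\tilde\theta,\tilde\eta}$, which must be equal. The summands of the loss converge uniformly to a bounded continuous function of the degree and covariates in $B_1(o)$. The loss therefore converges to its population counterpart. That counterpart is zero by Theorem 1(a), or by Theorem 1(b) when $\bar\eta=0$. This contradicts the lower bound $\epsilon$. ∎

**Proof of Theorem 2.** Lemma 8 and (3.1) give

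$$\tfrac3{16}\,d_{\rm BL}\big(\widehat P_n,P_n^{\hat\theta,\hat\eta}\big)^2\le\tfrac12\,d_{\rm BL}\big(\widehat P_n,P_n^{\theta_0,\eta_0}\big)+\delta_n.$$

By Lemma 9 and the triangle inequality, $d_{\rm BL}(P_n^{\hat\theta,\hat\eta},P_n^{\theta_0,\eta_0})\to0$ in probability, uniformly. Proposition 1 completes the proof. ∎

## B Discussion

Theorem 1 fails if any one of (H1), (H2), (H3) or (S2) is removed. Each example below has the form $Y=AY+\varepsilon$ with $\mathcal N(0,\sigma^2)$ shocks, so $Y$ has precision matrix $\sigma^{-2}(I-A)^\top(I-A)$. In each case the full outcome laws coincide, so a larger ego radius would not help.

**Contraction.** On a single link, the linear-in-means structures $(\beta,\sigma)$ and $(1/\beta,\sigma/\beta)$ give the same law for $0<\beta<1$.

**Anonymity.** Take a triangle whose covariates mark the nodes $1,2,3$. For $0<\beta<1$, let $h_i=\beta y_{i+1}$ and $\tilde h_i=\beta y_{i-1}$, with indices modulo three. Both versions of (H3) hold. Since $\tilde A=A^\top$ commutes with $A$, the laws agree.

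**Direction of influence.** On a single link with covariates $+1$ and $-1$, let $h_i=\beta X_i\bar y_i$ with $0<\beta<1$. Then $Y\sim\mathcal N\big(0,\sigma^2I/(1+\beta^2)\big)$. This law also arises with no peer effects.

**Bounded correlated effects.** On a finite network, any law $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite arises with $h=0$. Take $\varepsilon\sim\mathcal N(0,s^2I)$ and $\eta\sim\mathcal N(0,\Sigma-s^2I)$ for small $s$. Truncating this $\eta$ shows that the constant $\delta$ in Proposition 1 cannot in general be chosen independently of $\bar\eta$.
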